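# The Capacity of Volterra Channels and Regular Perturbative Fiber Models to Within a Constant per Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regular perturbation theory replaces the fiber-optical channel by a Volterra channel, whose output is a polynomial in the input. Tight capacity bounds for the first-order model are known when dispersion is neglected and the receiver takes samples. We remove both assumptions and treat polynomials of every degree.

*i)* With additive white Gaussian noise and a block energy constraint, capacity equals the log-determinant rate of the best linearization of the channel, up to an explicit gap. Per input dimension, the gap is logarithmic in the degree and in the ratio of output to input dimensions. It does not depend on the memory, the block length, the kernels, or the power.

*ii)* When noise also enters the polynomial and the memory is finite, capacity equals the logarithm of a sphere-packing integral, up to a constant per symbol. This constant depends on the memory, but not on the block length, the kernels, or the power. The noise may have any law with bounded entropy and logarithmic moment per coordinate.

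*iii)* For time-invariant finite-memory channels with i.i.d. Gaussian noise, the capacity pre-log exists. It is a multiple of 1/2 without signal–noise interaction, it is rational without memory, and it can be transcendental when both are present.

The results concern polynomial models, not the exact nonlinear Schrödinger channel.

## I. Introduction

Long-haul data travel almost entirely over optical fiber, where the achievable rate is set by Kerr nonlinearity, dispersion, and amplifier noise acting together [2]. The stochastic nonlinear Schrödinger (NLS) equation describes these effects, but its capacity is understood only after simplification. For split-step discretizations, $\log(1+\mathrm{SNR})$ is an upper bound [3]. The per-sample zero-dispersion model has pre-log $1/2$ [4], and the same pre-log is achievable in a dispersive discretization of fixed dimension [5].

A widely used simplification expands the solution in the nonlinear coefficient and truncates the expansion. The result is a Volterra system [6]. Information-theoretic work along these lines has produced leading-order corrections to the linear formula [7], [8] and rates for related finite-memory models [9].

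Keykhosravi, Durisi, and Agrell [1] asked how strongly capacity depends on the simplifications made. They bounded the capacity of the first-order regular perturbative channel (RPC) tightly and found the pre-log 3. The logarithmic perturbative channel and the zero-dispersion NLS channel have pre-logs 1 and $1/2$. The analysis in [1] sets dispersion to zero and uses a sampling receiver, whose drawbacks are discussed in [10]. Its perturbative models also omit signal–noise interaction. Dispersion and more practical receivers were left for future work.

The RPC bounds in [1] rest on an explicit Jacobian of a rotationally symmetric, invertible map of the plane. With memory, the map acts in a space of growing dimension and can be singular and many-to-one. To our knowledge, no constant-gap capacity formula has been published for general Volterra channels with memory.

This paper makes three contributions.

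First, for additive Gaussian noise, we show that capacity is within an explicit constant per dimension of the rate of the best small-signal linearization. The constant is independent of the memory. A deterministic pump waveform plus i.i.d. uniform symbols achieves the lower bound, and the pump cannot be omitted in general.

Second, for finite-memory channels with signal–noise interaction, we give a geometric capacity formula whose error per symbol is uniform in the block length, the kernels, and the power.

Third, we show how memory and interaction restrict the possible pre-logs. In the additive case we obtain a finite formula for the pre-log.

Several tools have earlier sources. Entropy bounds for polynomial maps were developed for block-fading channels in [12], [13], and Lemma 1 and its use with Bézout's theorem follow [13]. The converse of Theorem 3 uses duality [11], with an output density modeled on Shtarkov's [14]. Covering a polynomial image by means of Jacobian minors belongs to the theory of Vitushkin, Ivanov, and Yomdin [15]. The achievability proof of Theorem 3 adapts an idea of Katz and Rogers [16] from the Kakeya problem, which combines an algebraic section with a Jacobian that is polynomial in the remaining variables. The main difficulty here is that every loss must be at most exponential in the dimension, since a factor $n!$ would make the gap per symbol unbounded.

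Section II defines the models, Section III states the results, and Section IV evaluates them in examples. Section V concludes. The theorems are proved in the appendices.

*Notation:* Boldface letters are random. Logarithms are natural, $\log^\pm$ are the positive and negative parts of $\log$, and $j=\sqrt{-1}$. We write $|x|$ for the Euclidean norm, $x_I$ for a subvector, and $Df$ for a Jacobian matrix. Entropy, differential entropy, and mutual information are $H$, $h$, and $I$. The notation $a\asymp b$ means that $a/b$ stays between positive constants.

## II. Channel Models

Let $E_z$ be the dispersion operator, which multiplies a tone of angular frequency $\omega$ by $e^{j\beta_2\omega^2z/2}$. For a fiber of length $L$ and nonlinear coefficient $\gamma$, first-order regular perturbation maps the launched field $a$ to [1, Sec. II]

$$
E_La+j\gamma\int_0^L E_{L-z}\big(|E_za|^2E_za\big)\,dz. \tag{1}
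$$

The approximation of order $K$ has degree $2K+1$ in the field. Complex quantities are treated below as pairs of real ones.

*Volterra channel (VC):* Let $f:\mathbb R^n\to\mathbb R^m$ be any polynomial map of degree at most $d$, where $d\ge1$. One block is transmitted according to

$$
\mathbf y=f(\mathbf x)+\mathbf z,\qquad \mathbf z\sim\mathcal N(0,I_m),\qquad |\mathbf x|^2\le nP. \tag{2}
$$

The capacity per block is $\mathcal C_{\rm VC}(P)=\sup I(\mathbf x;\mathbf y)$. Every output may depend on every input. Thus (2) covers regular perturbative models of any order and dispersion, with $n$ linearly modulated real symbols and $m$ real linear measurements, when nondegenerate Gaussian noise is added at the output and whitened. We set $\rho=\max\{1,m/n\}$.

*Interacting Volterra channel (IVC):* Here noise also passes through the nonlinearity:

$$
\mathbf y_t=f(\mathbf x_{t-\mu},\dots,\mathbf x_t,\boldsymbol\xi_{t-\mu},\dots,\boldsymbol\xi_t)+\mathbf z_t,\qquad t=1,\dots,T. \tag{3}
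$$

The map $f$ is a polynomial of degree at most $d$, the memory $\mu$ is finite, and each of $\mathbf x_t,\boldsymbol\xi_t,\mathbf y_t$ has real dimension at most $\nu$. A split-step model with finite-length dispersion filters and in-line noise takes this form when it is truncated at a finite order in $\gamma$.

We collect the inputs in $\mathbf x\in\mathbb R^n$, all noise variables in $\mathbf w=(\boldsymbol\xi,\mathbf z)\in\mathbb R^k$, and the outputs in $\mathbf y\in\mathbb R^m$. Then (3) reads $\mathbf y=g(\mathbf x,\mathbf w)$. The noise is independent of the input. We call it *$\beta$-regular* if

$$
h(\mathbf w)\ge-\beta k,\qquad \sum_{i=1}^k\mathrm E\log(1+|\mathbf w_i|)\le\beta k. \tag{4}
$$

A stationary noise process with finite differential entropy rate and finite logarithmic moments satisfies (4) with one $\beta$ for all $T$.

Let $\mathcal C_T(P)=\sup I(\mathbf x;\mathbf y)$ under $|\mathbf x|^2\le nP$. For i.i.d. standard Gaussian noise, concatenating independent inputs gives $\mathcal C_{T+T'+\mu}\ge \mathcal C_T+\mathcal C_{T'}$. The capacity per symbol is then

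$$
\mathcal C(P)=\lim_{T\to\infty}\frac{\mathcal C_T(P)}{T}=\sup_T\frac{\mathcal C_T(P)}{T+\mu}. \tag{5}
$$

## III. Analytical Results

Theorems 1 and 2 bound the capacity of the VC from below and above by the same expression. Theorem 3 treats the IVC, and Theorem 4 describes the pre-logs.

### A. Capacity Analysis of the VC

Linearize (2) at an operating point $x$, and drive the resulting linear channel with a white Gaussian input of power $P$. The best rate obtained in this way is

$$
\Lambda(P)=\max_{|x|^2\le nP}\ \frac12\log\det\!\big(I_n+P\,Df(x)^{\mathsf T}Df(x)\big). \tag{6}
$$

**Theorem 1.** For every VC and every $P>0$,

$$
\mathcal C_{\rm VC}(P)\ge\Lambda(P)-n\big(3\log d+\tfrac12\log\rho+3.6\big).
$$

This rate is achieved by $\mathbf x=(1-s)x_0+s\mathbf u$ for some fixed $s\in(0,1)$, where $x_0$ is a maximizer in (6) and $\mathbf u$ is uniform on $[-\sqrt P,\sqrt P]^n$.

*Proof:* See Appendix I.

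**Theorem 2.** For every VC and every $P>0$,

$$
\mathcal C_{\rm VC}(P)\le\Lambda(P)+n\big(\log d+\tfrac32\log\rho+3.3\big).
$$

*Proof:* See Appendix II.

Neither theorem assumes that the nonlinearity is weak or that $f$ is invertible. Section IV-C shows that a gap of order $\log d$ is unavoidable.

### B. Capacity Analysis of the IVC

Linearization fails when signal and noise interact. For $\mathbf y=\mathbf x(1+\boldsymbol\xi)+\mathbf z$, linearizing at the origin predicts $\frac12\log P$, whereas capacity grows only double-logarithmically (cf. [11]).

We therefore use the *noise cloud* of an input,

$$
\mathcal K(x)=g\big(x,[-1,1]^k\big)\subset\mathbb R^m .
$$

Classical sphere packing divides the reachable output volume by the volume of one cloud. Since the clouds now vary with the input, we weight each output point by the smallest cloud that contains it:

$$
S_T(P)=\int_{\mathbb R^m}\frac{dy}{\inf\{\operatorname{vol}\mathcal K(x):\ |x|^2\le nP,\ y\in\mathcal K(x)\}}. \tag{7}
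$$

The integrand is zero if no such cloud exists. It is measurable because $\operatorname{vol}\mathcal K(x)$ is upper semicontinuous.

**Theorem 3.** There is a constant $c=c(\nu,\mu,d,\beta)$ such that, for every IVC with $\beta$-regular noise, every $T\ge1$, and every $P>0$,

$$
\big|\mathcal C_T(P)-\log S_T(P)\big|\le cT .
$$

*Proof:* See Appendix III.

The integral (7) does not involve the noise law. Replacing white Gaussian noise by any $\beta$-regular noise, however correlated, therefore changes the capacity per symbol by an amount bounded uniformly in the power.

### C. Pre-Log Analysis

When $f$ in (3) does not depend on $\xi$, define the integer

$$
\delta_T=\max\{r+\deg M:\ M\text{ is a nonzero } r\times r\text{ minor of } D_xg\},\qquad \delta_0=0 .
$$

Here $g$ is the block map with $T$ output symbols, and the empty minor equals 1.

**Theorem 4.** For every IVC with i.i.d. standard Gaussian noise, the pre-log $\chi=\lim_{P\to\infty}\mathcal C(P)/\log P$ exists. Moreover:

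1. If $f$ does not depend on $\xi$, then $2\chi$ is an integer, and $2\chi=\delta_T-\delta_{T-1}$ for every $T>\mu\nu d$.
2. If $\mu=0$, then $\chi$ is rational.
3. For every irrational $\alpha\in(0,1/2)$, some IVC with $\mu=1$ has $\chi=1+\alpha/2$. One of these channels has rational coefficients and a transcendental pre-log.

*Proof:* See Appendix IV.

For the RPC of [1], $f(x)=x+j\eta|x|^2x$ with $\eta=\gamma L$. Its Jacobian determinant is $1+3\eta^2|x|^4$, so part 1 recovers $\chi=(2+4)/2=3$.

## IV. Examples

### A. The First-Order Model with Dispersion and a Filter Receiver

Apply (1) to periodic frames with $N$ consecutive tones and mean power at most $P$. The receiver observes any set of at most $3N$ tones that includes the input band. Each tone is corrupted by independent complex Gaussian noise of variance $P_N/N$.

**Corollary 1.** For all $N$, $\beta_2$, $\eta\ge0$, and $P,P_N>0$, the capacity per input tone of this channel is within 17 nats of

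$$
\log\Big(1+\frac{P}{P_N}\,(1+\eta^2P^2)\Big). \tag{8}
$$

*Proof:* After scaling, this is a VC with $n=2N$, $\rho\le3$, $d=3$, and power $P/P_N$. Let $\Pi$ be the receiver projection and $b_z=E_za$. The Jacobian is the real-linear map

$$
J\phi=E_L\phi+j\gamma\int_0^L\Pi E_{L-z}\big(2|b_z|^2E_z\phi+b_z^2\,(E_z\phi)^*\big)\,dz .
$$

Tones have constant modulus. Hence multiplication by a function of modulus $|b_z|$ has Hilbert–Schmidt norm at most $\sqrt{nP}$ on the input space and $\sqrt{mP}$ on the output space. Factoring each term through two such multiplications shows that the singular values $\sigma_i$ of $J$ sum to at most $n+3\eta P\sqrt{mn}$. Since $\frac12\log(1+u^2)\le\log(1+u)$ for $u\ge0$, concavity gives

$$
\Lambda\le n\log\big(1+\sqrt{P/P_N}\,(1+3\sqrt3\,\eta P)\big).
$$

For the other direction, let $a$ be a single tone of power $P$. Then $J$ differs from $(1+2j\eta P)E_L$ by an operator of norm at most $\eta P$. Thus every $\sigma_i\ge\frac12\sqrt{1+\eta^2P^2}$.

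It follows that $\Lambda/N$ minus (8) lies in $[-\log4,\log56]$. Theorems 1 and 2 complete the proof. ∎

In this model, dispersion and receiver bandwidth therefore change the capacity per tone by at most an absolute constant.

### B. Higher Orders and Signal–Noise Interaction

Consider the per-sample zero-dispersion link with $\gamma>0$, expanded to order $K\ge1$. If noise is added only at the receiver, then $f(x)=x\sum_{i\le K}(j\eta|x|^2)^i/i!$. The Jacobian determinant has degree $4K$, so $\chi=2K+1$.

Now add Gaussian noise at two or more distinct positions in $[0,L)$ as well, and keep all signal–noise terms up to order $K$. In the exact solution, a small disturbance $\phi$ at position $z$ changes the output by

$$
(1+j\theta\ell)e^{j\theta\ell}\phi+j\theta\ell\,e^{j\theta(L+z)}\frac{x^2}{|x|^2}\phi^*,\qquad \theta=\gamma|x|^2,\quad\ell=L-z .
$$

The coefficients of $\theta^K$ in the two terms have moduli $(K+1)\ell^K/K!$ and $K\ell(L+z)^{K-1}/K!$. They agree for at most one $z$. So, at zero noise, the Jacobian determinant with respect to some amplifier's noise is of exact order $|x|^{4K}$. No minor grows faster.

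By (12) and (18) below, $\operatorname{vol}\mathcal K(x)\asymp(1+|x|)^{4K}$. On $\mathcal K(x)$ we have $1+|y|\asymp(1+|x|)^{2K+1}$. By rotational symmetry of $g(x,0)$, the union of the clouds lies between two centered discs with radii of order $R=P^{(2K+1)/2}$. Hence, for large $P$,

$$
S_1(P)\asymp R^{2-4K/(2K+1)}=P .
$$

Theorem 3 and Appendix IV-A give $\chi=1$ for every $K$. Restoring the interaction removes the inflated pre-log $2K+1$, but no finite order yields the value $1/2$ of [4].

### C. Sharpness

Let $n=m=P=1$, and let $f$ be $A$ times the Chebyshev polynomial of degree $d$. Then $\mathcal C_{\rm VC}\le\frac12\log(1+A^2)$ and $\Lambda=\frac12\log(1+A^2d^4)$. Letting $A\to\infty$ shows that the gap in Theorem 1 cannot be smaller than $2\log d$.

Next, let $P=1$ and $f_i(x)=x_i(x_1+\dots+x_n)/\sqrt n$ for $i=1,\dots,n$. An admissible zero-mean i.i.d. input has $|\mathbf x_i|\le1$ and $\mathrm Ef_i(\mathbf x)^2\le1$, so it conveys at most $\frac12\log2$ per dimension. The pump $(1,\dots,1)$ gives $\Lambda/n\ge\frac12\log(1+n)$. Omitting the pump can thus cause an unbounded loss as the memory grows.

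## V. Discussion and Conclusion

Up to a constant per dimension, the capacity of an additive-noise Volterra channel is determined by one deterministic waveform. With signal–noise interaction and finite memory, it is determined by the geometry of the noise clouds. For the question raised in [1], the examples show that the pre-log 3 persists under dispersion and filtering, and that at zero dispersion it disappears once the interaction is included.

The constants are too large to replace numerical bounds for a specific link. Formulas (6) and (7) involve whole blocks and need not be easy to evaluate. The constant in Theorem 3 depends on the memory, and we do not know whether this dependence can be removed. Finally, the theorems apply to polynomial models at all powers, but they do not make those models physically accurate at high power.

## Appendix I: Proof of Theorem 1

### A. Preliminaries

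We repeatedly use *Bézout's inequality*: a square system of real polynomial equations of degrees $d_1,d_2,\dots$ has at most $\prod_id_i$ solutions at which its Jacobian is nonsingular.

**Lemma 1.** Let $\mathbf u$ have density $p$ on an $r$-dimensional manifold with a smooth volume. Let $\Phi$ be a smooth map to $\mathbb R^r$ with at most $\kappa$ regular points in each fiber. Suppose that $\log p(\mathbf u)$, $\log^-|\det D\Phi(\mathbf u)|$, and $\log(1+|\Phi(\mathbf u)|)$ are integrable. Then

$$
h(\Phi(\mathbf u))\ge-\mathrm E\log p(\mathbf u)+\mathrm E\log|\det D\Phi(\mathbf u)|-\log\kappa .
$$

*Proof:* The determinant is nonzero almost surely, so $\Phi(\mathbf u)$ has a density $q$. By the area formula,

$$
\mathrm E\big[q(\Phi(\mathbf u))\,|\det D\Phi(\mathbf u)|/p(\mathbf u)\big]\le\kappa .
$$

Jensen's inequality gives the claim. ∎

Let $M_{A,I}$ be the minor of $Df$ with rows $A$ and columns $I$. The Cauchy–Binet formula gives

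$$
\det(I_n+P\,Df^{\mathsf T}Df)=\sum_{|A|=|I|}P^{|A|}M_{A,I}^2 . \tag{9}
$$

The sum has $\binom{n+m}{n}\le(2e\rho)^n$ terms.

### B. The Rate Carried by One Minor

Let $M=M_{A,I}$ be a nonzero minor of size $r\ge1$. Suppose that the coordinates of $\mathbf x$ are independent and uniform on intervals of length $2s\sqrt P$. Then

$$
I(\mathbf x;\mathbf y)\ge I(\mathbf x_I;\mathbf y_A\mid\mathbf x_{I^c})\ge h(f_A(\mathbf x)\mid\mathbf x_{I^c})-\tfrac r2\log(2\pi e).
$$

The logarithm of a nonzero polynomial is locally integrable. We can therefore apply Lemma 1 to $x\mapsto(f_A(x),x_{I^c})$, with $\kappa=d^r$, and obtain

$$
I(\mathbf x;\mathbf y)\ge\mathrm E\log\big(s^rP^{r/2}|M(\mathbf x)|\big)-r\big(\log d+\tfrac12\log\tfrac{\pi e}{2}\big). \tag{10}
$$

By (9), we can choose $M$ with $P^{r/2}|M(x_0)|\ge e^{\Lambda}(2e\rho)^{-n/2}$. If this is the empty minor, the bound in Theorem 1 is negative and there is nothing to prove.

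### C. Choosing $s$

Let $\mathbf t$ be a standard Cauchy variable. The Poisson formula for the half-plane gives

$$
\mathrm E\log|\mathbf t-\zeta|=\log\big|\operatorname{Re}\zeta+j(1+|\operatorname{Im}\zeta|)\big|\ge\log|\zeta| .
$$

In particular, $\mathrm E\log|\mathbf t|=0$ and $\mathrm E\log(d^2+\mathbf t^2)=2\log(d+1)$. By factorization, $\mathrm E\log|p(\mathbf t)|\ge\log|p(0)|$ for every polynomial $p$.

Put $s(t)=t^2/(d^2+t^2)$. For fixed $u$, the function

$$
p(t)=(1+t^2/d^2)^{r(d-1)}\,M\big((1-s(t))x_0+s(t)u\big)
$$

is a polynomial, because $\deg M\le r(d-1)$. Also $p(0)=M(x_0)$. With $\mathbf s=s(\mathbf t)$, it follows that

$$
\begin{aligned}
\mathrm E\log\big(\mathbf s^r|M((1-\mathbf s)x_0+\mathbf su)|\big)&\ge\log|M(x_0)|-2r\log d-2rd\log(1+1/d)\\
&\ge\log|M(x_0)|-2r(\log d+1).
\end{aligned}
$$

Average this over $u$ uniform on $[-\sqrt P,\sqrt P]^n$. Some fixed $s\in(0,1)$ then does at least as well as the random $\mathbf s$. The corresponding input satisfies the energy constraint because the ball is convex.

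Substitute into (10) and use $r\le n$. Since $2+\frac12\log\frac{\pi e}2+\frac12\log(2e)<3.6$, Theorem 1 follows. ∎

## Appendix II: Proof of Theorem 2

Let $R=\sqrt{nP}$ and $\Delta=2/\sqrt\rho$. Tile $\mathbb R^m$ by closed cubes with vertices in $u+\Delta\mathbb Z^m$. Let $N(u)$ be the number of cubes that meet $f(\{|x|\le R\})$.

Condition on a cube containing $f(\mathbf x)$, and compare the output with a standard Gaussian placed at the center of that cube. This gives

$$
I(\mathbf x;\mathbf y)\le\log N(u)+m\Delta^2/8\le\log N(u)+n/2 . \tag{11}
$$

We bound the mean of $N(\mathbf u)$ for $\mathbf u$ uniform on $[0,\Delta)^m$.

### A. From Cubes to Critical Points

By Sard's theorem, there are points $b\in\mathbb R^n$ arbitrarily close to 0 that are regular values of all the maps

$$
(x,\lambda)\mapsto x-Df_A(x)^{\mathsf T}\lambda,\qquad \lambda\in\mathbb R^{|A|},\quad 1\le|A|\le n .
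$$

Fix such a $b$. Its preimage $\Gamma_A$ is a smooth manifold of dimension $|A|$. Let $\Gamma_A'$ be the part of $\Gamma_A$ where $|x|\le R'=R+2|b|$.

For almost every $u$, every point of $u_A+\Delta\mathbb Z^A$ is a regular value of $f_A$, for every nonempty $A$. Fix such a $u$ and a cube counted by $N(u)$. Let $x^*$ be a point nearest to $b$ in the preimage of this cube. Then $|x^*|\le R'$. Let

$$
A=\{i: f_i(x^*)\in u_i+\Delta\mathbb Z\}.
$$

If $A$ is empty, then $x^*=b$, and this accounts for at most one cube. Otherwise $Df_A(x^*)$ has full row rank, and $x^*$ locally minimizes $|x-b|^2$ on its level set of $f_A$. By Lagrange's rule, $(x^*,\lambda)\in\Gamma_A'$ for some $\lambda$. The point $f(x^*)$ belongs to $2^{|A|}$ cubes. Therefore

$$
N(u)\le1+\sum_{1\le|A|\le n}2^{|A|}\,\#\{(x,\lambda)\in\Gamma'_A:\ f_A(x)\in u_A+\Delta\mathbb Z^A\}.
$$

### B. Counting the Critical Points

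Let $r=|A|$. By the area formula, the mean of the last cardinality is $\Delta^{-r}\int_{\Gamma_A'}|df_A|$, where

$$
df_A=\bigwedge_{i\in A}df_i=\sum_{|I|=r}M_{A,I}\,dx_I .
$$

With $x_I$ fixed, the equations of $\Gamma_A$ form a square system of $n$ equations of degree at most $d$ in $(x_{I^c},\lambda)$. A solution is nonsingular exactly when $dx_I$ does not vanish on the tangent space of $\Gamma_A$. Bézout's inequality and the area formula give

$$
\int_{\Gamma_A'}|dx_I|\le d^n\,v_r(R')^r,
$$

where $v_r$ is the volume of the unit ball in $\mathbb R^r$.

Now let $b\to0$. By (9), $|M_{A,I}|\le e^\Lambda P^{-r/2}$ on $\{|x|\le R\}$. Integrating $e^{-|x|^2/(2P)}$ over $\mathbb R^r$ shows that $v_rR^r\le e^{n/2}(2\pi P)^{r/2}$. Finally, $\binom mr\le\rho^r(1+1/\rho)^m\le\rho^re^n$. Hence

$$
\mathrm EN(\mathbf u)\le d^ne^{\Lambda+n/2}\sum_{r=0}^n\binom mr\binom nr(2\pi\rho)^{r/2}\le d^ne^{\Lambda+3n/2}\big(1+\sqrt{2\pi}\,\rho^{3/2}\big)^n .
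$$

Choose $u$ with $N(u)\le\mathrm EN(\mathbf u)$ in (11). Since $2+\log(1+\sqrt{2\pi})<3.3$, Theorem 2 follows. ∎

## Appendix III: Proof of Theorem 3

In this appendix, $c$ denotes positive constants that depend only on $(\nu,\mu,d,\beta)$. Note that $n,k,m\le cT$. For $\tau\in\{1,2,\dots\}^k$, put

$$
Q_\tau=\prod_i[-\tau_i,\tau_i],\qquad [\tau]=T+\sum_i\log\tau_i .
$$

The random vector with entries $\boldsymbol\tau_i=\max\{1,\lceil|\mathbf w_i|\rceil\}$ satisfies $\mathbf w\in Q_{\boldsymbol\tau}$ and $\mathrm E[\boldsymbol\tau]\le cT$. Comparison with the probability weights $\prod_i6/(\pi\tau_i)^2$ gives $H(\boldsymbol\tau)\le cT$.

Let $q_0$ be the standard Cauchy density. Comparison with $q_0$ shows that adjoining a real coordinate $\mathbf v$ to a random vector increases its differential entropy by at most $\mathrm E\log(\pi(1+\mathbf v^2))$. We call this the *Cauchy bound*.

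### A. Small Values of Polynomials

Let $\mathcal P$ be the space of polynomials in $w$ of degree at most $\bar d=(\mu+1)\nu d$ in each variable. Let $\|p\|$ be the Euclidean norm of the coefficients of $p$. Then $|p|\le e^{c[\tau]}\|p\|$ on $Q_\tau$.

Each noise coordinate affects at most $(\mu+1)\nu$ outputs. So, for fixed $x$, a determinant whose $i$th row consists of constant linear combinations of first derivatives of $g_i$ belongs to $\mathcal P$.

**Lemma 2.** Every nonzero $p\in\mathcal P$ satisfies $\mathrm E\log^-\big(|p(\mathbf w)|/\|p\|\big)\le cT$.

*Proof:* Put $\epsilon=1/(2\bar d)$. Consider first a univariate polynomial $p(s)=a\prod_l(s-\zeta_l)$ of degree at most $\bar d$. Each coefficient $p_i$ has modulus at most $|a|\prod_l(1+|\zeta_l|)$. Moreover,

$$
\sup_{\zeta\in\mathbb C}\int\Big(\frac{1+|\zeta|}{|s-\zeta|}\Big)^{1/2}q_0(s)\,ds<\infty .
$$

Hölder's inequality therefore gives $\int|p|^{-\epsilon}q_0\le c|p_i|^{-\epsilon}$ for every $i$.

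For $p\in\mathcal P$ with $\|p\|=1$, apply this bound one variable at a time, following the monomial with the largest coefficient. That coefficient has modulus at least $(\bar d+1)^{-k/2}$. Thus $\int|p|^{-\epsilon}q_0^{\otimes k}\le e^{cT}$.

By (4), the relative entropy of $\mathbf w$ with respect to $q_0^{\otimes k}$ is at most $cT$. The Donsker–Varadhan inequality yields $\epsilon\,\mathrm E\log^-|p(\mathbf w)|\le cT+\log(1+e^{cT})$. ∎

### B. A Recursively Computable Proxy for the Cloud Volume

Let $M_I(x,\cdot)\in\mathcal P$ be the $m\times m$ minors of $D_wg(x,\cdot)$, and define

$$
V(x)^2=\sum_I\|M_I(x,\cdot)\|^2 . \tag{12}
$$

The minor belonging to $z$ equals 1, so $V\ge1$.

The polynomial $V^2$ can have degree proportional to $T$. Using it directly in Bézout's inequality would cost order $T\log T$ nats. We instead compute it by a recursion of bounded degree.

Give the polynomial differential forms in $w$ the inner product in which the monomial forms are orthonormal. Let $\omega_t$ be the wedge product of the $w$-differentials of the components of the $t$th output symbol. Put $\Omega_t=\omega_1\wedge\dots\wedge\omega_t$ and $\Omega_0=1$. Then $V^2=\|\Omega_T\|^2$.

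After step $t$, call $\xi_{t-\mu+1},\dots,\xi_t$ *active*. Call the other variables used so far *retired*, since they never occur again. Write

$$
\Omega_t=\sum_aB_{t,a}\wedge e_a,\qquad G_t(a,a')=\langle B_{t,a},B_{t,a'}\rangle .
$$

Here $e_a$ ranges over the at most $c$ monomial forms in the active variables with degree at most $\bar d$ in each variable. The forms $B_{t,a}$ involve only retired variables.

Expand $e_a\wedge\omega_{t+1}=\sum_{b,l}\theta_{abl}\,e'_b\wedge e''_l$, where $e'_b$ are monomial forms in the newly retired variables and $e''_l$ are monomial forms in the new active variables. The coefficients $\theta_{abl}$ are polynomials in $x$ of degree at most $\nu d$. Orthonormality gives

$$
G_{t+1}(l,l')=\sum_{a,a',b}\theta_{abl}(x)\,\theta_{a'bl'}(x)\,G_t(a,a'),\qquad V(x)^2=\operatorname{tr}G_T . \tag{13}
$$

This recursion uses at most $cT$ variables and equations, all of degree at most $c$.

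### C. Selecting a Preimage of Each Output

Fix $\tau$. Let $\mathcal Y_\tau=g(\{|x|^2\le nP\}\times Q_\tau)$. For $u\in\mathcal Y_\tau$, let $V_\tau(u)$ be the minimum of $V(x)$ over the pairs $(x,w)$ in this product with $g(x,w)=u$. Set

$$
Z_\tau=\int_{\mathcal Y_\tau}\frac{du}{V_\tau(u)}\in(0,\infty).
$$

Introduce slack variables $s_0,\dots,s_k$, and write $\zeta=(x,w,s,G_1,\dots,G_T)$. Let $F(\zeta)=0$ consist of the recursion in (13) and the equations

$$
|x|^2+s_0^2=nP,\qquad w_i^2+s_i^2=\tau_i^2\quad(1\le i\le k).
$$

The solution set $\mathcal M$ is a graph over a product of spheres. It is compact, and $DF$ has full row rank on it. On $\mathcal M$, the function $V^2$ is a linear functional $\langle b_0,\zeta\rangle$.

By Sard's theorem, the map

$$
(\zeta,\lambda,\lambda')\mapsto DF(\zeta)^{\mathsf T}\lambda+Dg(\zeta)^{\mathsf T}\lambda',\qquad\zeta\in\mathcal M,
$$

has a regular value $b$ with $|\langle b-b_0,\zeta\rangle|\le1$ on $\mathcal M$. Its preimage $\Gamma$ is a manifold of dimension $m$. It is defined by at most $cT$ equations of degree at most $c$ with independent gradients. We write $x(\sigma)$ and $w(\sigma)$ for the coordinates of $\sigma\in\Gamma$. Bézout's inequality gives the following property.

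**(B)** A polynomial map of degree at most $d$ from $\Gamma$ to $\mathbb R^m$, or from $\Gamma\times\mathbb R^k$ to $\mathbb R^{m+k}$, has at most $e^{cT}$ regular points in each fiber.

Almost every $u\in\mathcal Y_\tau$ is a regular value of $g$ on both $\mathcal M$ and $\Gamma$. For such a $u$, minimize $\langle b,\zeta\rangle$ over the compact fiber in $\mathcal M$. By Lagrange's rule, the minimizer lifts to a point $\sigma\in\Gamma$. The map $g$ is a local diffeomorphism at $\sigma$, and $V(x(\sigma))^2\le V_\tau(u)^2+2$. In particular,

$$
V(x(\sigma))\le2V_\tau(g(\sigma)). \tag{14}
$$

Cover the regular part of $\Gamma$ by countably many open sets on which $g$ is a diffeomorphism. For each $u$, take the first of these sets that contains a preimage satisfying (14). This defines a Borel selection $\sigma(u)$ for almost every $u\in\mathcal Y_\tau$.

The construction also applies with $x$ fixed. One omits $x$, $s_0$, and the $G_t$ from $\zeta$ and takes $b_0=0$. Then $g(\Gamma)$ contains almost all of $g(x,Q_\tau)$.

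### D. The Conditional Entropy

Fix $x$ and use the last version of $\Gamma$. By the area formula and (B),

$$
\operatorname{vol}g(x,Q_\tau)\le\int_\Gamma|dg|\le\sum_I\max_{Q_\tau}|M_I(x,\cdot)|\int_\Gamma|dw_I|\le e^{c[\tau]}V(x). \tag{15}
$$

Conditioning on $\boldsymbol\tau$ gives

$$
h(g(x,\mathbf w))\le H(\boldsymbol\tau)+\mathrm E\log\operatorname{vol}g(x,Q_{\boldsymbol\tau})\le\log V(x)+cT. \tag{16}
$$

Next, choose $I$ with $\|M_I(x,\cdot)\|\ge2^{-k/2}V(x)$. Apply Lemmas 1 and 2 to $w\mapsto(g(x,w),w_{I^c})$, with $\kappa=d^m$. Removing $\mathbf w_{I^c}$ by the Cauchy bound gives

$$
h(g(x,\mathbf w))\ge\log V(x)-cT. \tag{17}
$$

The uniform law on $[-1,1]^k$ is 1-regular, and under this law $g(x,\mathbf w)\in\mathcal K(x)$. So (15) and (17) imply

$$
|\log\operatorname{vol}\mathcal K(x)-\log V(x)|\le cT. \tag{18}
$$

Write $Z_1$ for $Z_\tau$ with $\tau=(1,\dots,1)$. By (18), it remains to prove that $|\mathcal C_T-\log Z_1|\le cT$.

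### E. The Lower Bound

Draw $\mathbf u$ on $\mathcal Y_\tau$ with density $1/(Z_\tau V_\tau(u))$, independently of the channel noise $\mathbf w$. Put $\boldsymbol\sigma=\sigma(\mathbf u)$ and transmit $\mathbf x=x(\boldsymbol\sigma)$. The output would equal $\mathbf u$ if the noise were $w(\boldsymbol\sigma)$. We show that the actual, independent noise yields almost as much output entropy.

Use $u=g(\sigma)$ as local coordinates, and as the volume, on the regular part of $\Gamma$. Then $\boldsymbol\sigma$ has entropy $\log Z_\tau+\mathrm E\log V_\tau(\mathbf u)$. Consider the map

$$
\Phi(\sigma,w)=\big(g(x(\sigma),w),\ w-w(\sigma)\big).
$$

By the Schur complement formula, its Jacobian determinant is

$$
\Psi_\sigma(w)=\det\Big(D_xg(x(\sigma),w)\frac{\partial x(\sigma)}{\partial u}+D_wg(x(\sigma),w)\frac{\partial w(\sigma)}{\partial u}\Big).
$$

For fixed $\sigma$, this polynomial belongs to $\mathcal P$. Differentiating the identity $g(x(\sigma),w(\sigma))=u$ shows that $\Psi_\sigma(w(\sigma))=1$. Since $w(\sigma)\in Q_\tau$, we get $\|\Psi_\sigma\|\ge e^{-c[\tau]}$. Lemma 2 then gives $\mathrm E\log^-|\Psi_\sigma(\mathbf w)|\le c[\tau]$, uniformly in $\sigma$.

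Lemma 1, property (B), (4), and (14) now yield

$$
h\big(\mathbf y,\ \mathbf w-w(\boldsymbol\sigma)\big)\ge\log Z_\tau+\mathrm E\log V(\mathbf x)-c[\tau].
$$

By the Cauchy bound, the left side is at most $h(\mathbf y)+c[\tau]$. Subtracting the average of (16) gives

$$
\mathcal C_T\ge\log Z_\tau-c[\tau]\qquad\text{for every }\tau. \tag{19}
$$

The choice $\tau=(1,\dots,1)$ is the required lower bound.

### F. The Upper Bound

Define the output density

$$
q(y)=\sum_\tau\Big(\prod_i\frac{6}{\pi^2\tau_i^2}\Big)\frac{\mathbb 1(y\in\mathcal Y_\tau)}{Z_\tau V_\tau(y)} .
$$

For any admissible $x$, the output $\mathbf y=g(x,\mathbf w)$ lies in $\mathcal Y_{\boldsymbol\tau}$ and satisfies $V_{\boldsymbol\tau}(\mathbf y)\le V(x)$. Hence

$$
-\mathrm E\log q(\mathbf y)\le\log V(x)+\mathrm E\log Z_{\boldsymbol\tau}+cT .
$$

The duality bound and (17) give

$$
\mathcal C_T\le\sup_x\big\{-\mathrm E\log q(g(x,\mathbf w))-h(g(x,\mathbf w))\big\}\le\mathrm E\log Z_{\boldsymbol\tau}+cT. \tag{20}
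$$

Apply (19) and (20) first to noise that is uniform on $[-1,1]^k$, for which $\boldsymbol\tau=(1,\dots,1)$. They give

$$
\log Z_\tau\le\log Z_1+c[\tau]\qquad\text{for every }\tau .
$$

This inequality does not involve the noise law. Inserting it into (20) for the original noise gives $\mathcal C_T\le\log Z_1+cT$. ∎

## Appendix IV: Proof of Theorem 4

In this appendix, constants may depend on $f$.

### A. Existence of the Pre-Log and Part 2

We use the following theorem of Comte, Lion, and Rolin [17]; see also [18, Thm. 1.3]. If $\phi(P,y)$ is semialgebraic and integrable in $y$ for every $P>0$, then $\int\phi(P,y)\,dy$ is a finite sum of products of globally subanalytic functions of $P$ and logarithms of positive such functions. Globally subanalytic functions of one variable have convergent Puiseux expansions at infinity [19].

For large $P$, the integral is thus a polynomial in $\log P$ whose coefficients are convergent Puiseux series. If it is positive, it is $\asymp P^a(\log P)^b$, with $a$ rational and $b$ a nonnegative integer.

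For fixed $T$, the integrand of $Z_1$ is semialgebraic by the Tarski–Seidenberg theorem. Appendix III therefore gives

$$
\mathcal C_T(P)=a_T\log P+o(\log P),\qquad a_T\in\mathbb Q .
$$

Split a long input into $B$ groups of $T+\mu$ symbols. Group $l$, together with its own noise, determines $T$ outputs $\mathbf y^{(l)}$. These output groups are conditionally independent given the input.

The other $(B-1)\mu$ outputs add to the mutual information at most their entropy minus that of their receiver noise. By the Cauchy bound and Jensen's inequality, this is at most $cB\mu\log(2+P)$, with $c$ independent of $T$ and $B$.

Let $n$ be the input dimension of one group, and put $\mathbf J_l=\max\{1,\lceil|\mathbf x^{(l)}|^2/(nP)\rceil\}$. Then $\sum_l\mathbf J_l\le2B$ and $H(\mathbf J_l)\le\mathrm E\mathbf J_l$. Also,

$$
I(\mathbf x^{(l)};\mathbf y^{(l)})\le H(\mathbf J_l)+\mathrm E\,\mathcal C_T(\mathbf J_lP).
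$$

Sum over $l$, let $B\to\infty$, and use (5). We obtain

$$
\frac{a_T}{T+\mu}\le\liminf_{P\to\infty}\frac{\mathcal C(P)}{\log P}\le\limsup_{P\to\infty}\frac{\mathcal C(P)}{\log P}\le\frac{a_T+c\mu}{T+\mu}. \tag{21}
$$

Thus $\chi$ exists and equals $\lim_Ta_T/T$. If $\mu=0$, then $\chi=a_1$ is rational.

### B. Part 1

Theorems 1 and 2 and (9) give $a_T=\delta_T/2$.

Let the input coordinates be i.i.d. uniform on $[-\sqrt P,\sqrt P]$. For a nonzero minor $M$, the argument of Lemma 2, applied to $u\mapsto M(\sqrt Pu)$, gives $\mathrm E\log|M(\mathbf x)|\ge\frac12\deg M\,\log P-O(1)$. By (10) with $s=1$, this one stationary input attains $a_T$ for every $T$:

$$
\delta_T=\lim_{P\to\infty}\frac{2\,h(\mathbf y_1,\dots,\mathbf y_T)}{\log P}.
$$

Block entropies of a stationary process are concave in $T$. Hence the integers $\delta_T-\delta_{T-1}$ are nonincreasing. Their limit is $2\chi$, which is therefore an integer.

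By (21), $\delta_T\le2\chi(T+\mu)$. Since $2\chi\le\delta_1\le\nu d$, it follows that

$$
\sum_{T\ge1}(\delta_T-\delta_{T-1}-2\chi)\le2\chi\mu\le\mu\nu d .
$$

The terms are nonincreasing nonnegative integers, so they vanish for $T>\mu\nu d$.

### C. Part 3

Let $\omega=e^{2\pi j\alpha}$. The input symbol consists of $u_t\in\mathbb C$ and real numbers $s_t,v_{t,1},v_{t,2},v_{t,3}$. Define the polynomials

$$
\begin{aligned}
r_{t,1}=r_{t,2}&=|u_t-\omega u_{t-1}|^2+(|u_t|^2-1)^2,\\
r_{t,3}&=r_{t,1}+\big(\operatorname{Re}[u_t(1+\omega^*)]-1-\operatorname{Re}\omega-s_t^2\big)^2 .
\end{aligned}
$$

The outputs are

$$
\mathbf y_{t,i}=v_{t,i}\,(1+r_{t,i}\,\boldsymbol\xi_{t,i})+\mathbf z_{t,i},\qquad i=1,2,3 .
$$

When $|u_t|=1$, the last square in $r_{t,3}$ can be made zero by a choice of $s_t$ exactly when $\arg u_t\in[0,2\pi\alpha]$.

*Achievability:* Take $u_t=\omega^t$. The first two outputs are then additive Gaussian channels at all times. By equidistribution, bounded $s_t$ can be chosen so that the third is one at a fraction $\alpha$ of the times. Thus $\chi\ge(2+\alpha)/2$.

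*Converse:* Use duality with independent output densities proportional to $(1+|y|)^{-1}\log^{-2}(e+|y|)$. Given the input, each output has law $\mathcal N(v,1+v^2r^2)$. Its relative entropy from this density is at most

$$
\log\big(1+\min\{|v|,1/r\}\big)+2\,\mathrm E\log\log(e+|\mathbf y|)+c .
$$

By Jensen's inequality, the middle terms average to $O(\log\log P)$. If $r>\epsilon$, the first term is at most $\log(1+1/\epsilon)$. Otherwise, for $P\ge1$, it is at most $\frac12\log P+|v|/\sqrt P$, and $|v|/\sqrt P$ has a bounded average. So, for every $\epsilon>0$, the number $2\chi$ is at most the largest asymptotic number, per unit time, of pairs $(t,i)$ with $r_{t,i}\le\epsilon$.

Among $\ell$ consecutive points of a rotation by $2\pi\alpha$, at most $\alpha\ell+1$ lie in the half-open arc $(0,2\pi\alpha]$, because each visit corresponds to one crossing of angle 0. Since $\alpha$ is irrational, at most $\alpha\ell+2$ lie in the closed arc.

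Fix a window length $W$. By compactness, there is an $\epsilon>0$ with the following property: every run of $\ell\le W$ consecutive times with $r_{t,1}\le\epsilon$ contains at most $\alpha\ell+2$ times with $r_{t,3}\le\epsilon$. Indeed, a limit of counterexamples as $\epsilon\to0$ would be an exact orbit with too many visits.

Such a run contributes at most $(2+\alpha)(\ell+1)$ pairs. Distinct maximal runs are separated by times that contribute none. A window therefore contains at most $(2+\alpha)(W+1)$ pairs. Letting $W\to\infty$ gives $\chi\le1+\alpha/2$.

Finally, take $\omega=(3+4j)/5$, so that all coefficients are rational. This number is not an algebraic integer, hence not a root of unity, so $\alpha$ is irrational. If $\alpha$ were algebraic, then $\omega=(-1)^{2\alpha}$ would be transcendental by the Gelfond–Schneider theorem. Hence $\chi$ is transcendental. ∎
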